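\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true]{hyperref}
\def\R{\mathbb R}\def\oR{\overline{\R}}\def\la{\langle}\def\ra{\rangle}
\def\ve{\varepsilon}\def\lm{\lambda}\def\Om{\Omega}\def\emp{\emptyset}
\def\tto{\rightrightarrows}\def\vin{\sqsubset}
\DeclareMathOperator{\gph}{gph}\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\dom}{dom}\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\inte}{int}\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\pa}{par}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\begin{document}
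\begin{center}
{\bf Conjugates and Generalized Differentiation of Optimal Value Functions\\ under Virtual Convexity with Sharp Thresholds for Duality}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\small{\bf Abstract.} We compute the Fenchel conjugate and the $\ve$-subdifferentials of optimal value functions in locally convex spaces without assuming that the cost function or the constraint mapping is nearly convex. Long, Mordukhovich, Nam, and White obtained such formulas for nearly convex data whose interiors meet. We replace near convexity by a graded form of Rockafellar's virtual convexity, and we replace interiority by a transversality condition. If one datum is nearly convex with a relative interior of codimension $k$, then virtual convexity of order $k$ suffices for the other, and order $k-1$ does not. For $k=0$, the exact requirement is convexity of the closure. In finite dimensions, we determine all pairs of orders that guarantee the conjugate formula and all pairs that guarantee strong duality. The two thresholds differ by the dimension of the set of feasible parameters.\\[1ex]
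{\bf Keywords.} Optimal value functions, Fenchel conjugates, virtual convexity, near convexity, $\ve$-subdifferentials, fixed points, strong duality\\[1ex]
{\bf 2020 Mathematics Subject Classification.} 49J52, 46N10, 90C26, 90C31, 47H10}

\section{Introduction}\label{intro}

Sensitivity analysis and duality theory both ask how the value of a minimization problem responds to a change of parameters; see, e.g., \cite{rock,zal}. Their common object is the \emph{optimal value function}
\begin{equation}\label{mu}
\mu(x):=\inf\{\phi(x,y)\mid y\in F(x)\},\quad x\in X.
\end{equation}
Here $\phi\colon X\times Y\to\oR:=[-\infty,\infty]$ is the cost, $F\colon X\tto Y$ is the constraint mapping, and $X,Y$ are real Hausdorff locally convex topological vector (LCTV) spaces. Dual information on $\mu$ is obtained from the two data separately through the formula
\begin{equation}\label{conj}
\mu^*(x^*)=(\phi^*\square F^*)(x^*,0)\quad\text{for all }x^*\in X^*,
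\end{equation}
where $F^*$ is the support function of $\gph F$, as in \cite{HNY,NSTY}. For convex data, \eqref{conj} follows from classical qualification conditions, among them the finite-codimension condition going back to Joly and Laurent \cite{JL,MV} and the condition of Attouch and Brezis \cite{AB}.

The nonconvex theory closest to this paper rests on Minty's \emph{near convexity} \cite{minty}, which requires a set to lie between a convex set and its closure. In finite dimensions, duality for such data was studied in \cite{BKW}. Formula \eqref{conj} and the near convexity of $\mu$ were treated under a relative interior condition by Huy, Nam, and Yen \cite{HNY}, and $\ve$-subdifferentials in \cite{TJQA}; see \cite{TY,minimax} for recent continuations. Infinite-dimensional near convexity was studied in \cite{LMN}. Our starting point is the paper of Long, Mordukhovich, Nam, and White \cite{LMNW}. For nearly convex data in LCTV spaces whose convex cores have interior points, and under the condition
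\begin{equation}\label{oldQC}
\inte(\epi\phi)\cap\inte\big((\gph F)\times\R\big)\ne\emp,
\end{equation}
they prove \eqref{conj} in \cite[Theorem~5.3]{LMNW} and the int-near convexity of $\mu$ in \cite[Theorem~4.4]{LMNW}. They also calculate $\partial_\ve\mu$ and $\partial_\ve\mu^*$ in \cite[Theorems~6.2 and~6.5]{LMNW}.

In all of these results each datum contains a dense convex set. We show that this is not needed. Following Rockafellar's idea of \emph{virtual convexity} \cite{rock70}, we ask only that certain convex pieces of the convex hull can be moved continuously into the set by arbitrarily small displacements. A set has \emph{order $k$} if this is possible for polytopes of dimension at most $k$. Order $0$ means that the closure is convex. Nearly convex sets have every order, but so do some sets containing no segment.

The main result, Theorem~\ref{main}, gives \eqref{conj} with attainment whenever the two data are virtually convex along transversal subspaces. It contains \cite[Theorem~5.3]{LMNW} and has the following sharp consequences.

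{\bf(a)} In LCTV spaces, let $\dom\phi$ and $\gph F$ admit no proper separation, and let one datum be nearly convex with a relative interior of codimension $k$. Then order $k$ suffices for the other datum, and order $k-1$ does not (Theorem~\ref{codim}). In the setting of \cite{LMNW} we have $k=0$. There the hypothesis on either one of the two data can be reduced to convexity of its closure, and no further (Corollary~\ref{exact}).

{\bf(b)} In finite dimensions, prescribe convex closures of the data with intersecting interiors and a proper value function. Formula \eqref{conj} holds for all data of orders $p,q\le\dim(X\times Y)$ with these closures if and only if
\[
p+q\ge\dim X+\dim Y.
\]
Strong duality at all interior parameters holds for all such data if and only if
\[
p+q\ge2\dim X+\dim Y.
\]
Theorem~\ref{threshold} gives the version for relative interiors. Nearly convex data belong to the extreme case in which both orders are maximal.

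The step that goes beyond convex analysis is a fixed point argument producing feasible points. Arguments of this kind are familiar from virtual convexity in finite dimensions \cite{rock70} and from Warga's abundant sets of controls \cite{warga,PR}. Here both sets are deformed at once, along different subspaces. The counterexamples use sets of points with many rational coordinates, a classical device of dimension theory \cite{HW}.

Section~\ref{pre} fixes the definitions, and Section~\ref{tools} collects facts on virtually convex sets. Section~\ref{qual} contains the fixed point argument and the convexity properties of $\mu$. The conjugate and subdifferential formulas are proved in Sections~\ref{secconj} and~\ref{secsub}. Sections~\ref{secsharp} and~\ref{secdual} establish (a) and (b), and Section~\ref{concl} comments on their scope.

\section{Basic Definitions and Preliminaries}\label{pre}

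Let $A$ be a nonempty subset of an LCTV space $E$. We write $\overline A$ for its closure, $\co A$ for its convex hull, $\pa A$ for the closed linear span of $A-A$, and $\ri A$ for its interior relative to its closed affine hull. The set $A$ is \emph{nearly convex} if $C\subset A\subset\overline C$ for some convex set $C$, and \emph{int-nearly convex} if $C$ can be chosen with interior points. We call $A$ \emph{ri-nearly convex} if $\overline A$ is convex and $\emp\ne\ri\overline A\subset A$. This includes int-near convexity by \cite[Proposition~3.1]{LMNW}, and it agrees with near convexity in finite dimensions. These terms are applied to functions through epigraphs and to set-valued mappings through graphs.

\begin{definition}
A \emph{displacement} of a set $P\subset E$ into $A$ is a continuous map $e\colon P\to E$ with $z+e(z)\in A$ for all $z\in P$. We say that $P$ is \emph{virtually contained} in $A$, and write $P\vin A$, if for every neighborhood $V$ of the origin some displacement of $P$ into $A$ has its range in a compact subset of $V$.
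\end{definition}

This relation persists when $P$ shrinks or $A$ grows, and it implies $P\subset\overline A$.

\begin{definition}\label{virt}
{\bf(i)} The set $A$ is \emph{virtually convex of order $k$}, or simply \emph{has order $k$}, if $P\vin A$ for every polytope $P\subset\co A$ with $\dim P\le k$.

{\bf(ii)} The set $A$ is \emph{virtually convex along} a linear subspace $M$, with \emph{kernel} $C$, if $C$ is convex, $A\subset\overline C$, and for each $c\in C$ there is a neighborhood $U$ of the origin with
\[
C\cap\big(c+(M\cap U)\big)\vin A.
\]
{\bf(iii)} A set-valued mapping has either property if its graph does. A function has order $k$ if its epigraph does. It is virtually convex along $M$ if its epigraph is so along $M\times\{0\}$.
\end{definition}

A kernel satisfies $\overline C=\overline A$, but it need not be a subset of $A$.

For $f\colon E\to\oR$, let $\bar f$ be the function with epigraph $\overline{\epi f}$, and put $f^*(z^*):=\sup_z\{\la z^*,z\ra-f(z)\}$. For $\ve\ge0$ and $f(z)\in\R$, the \emph{$\ve$-subdifferential} is
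\[
\partial_\ve f(z):=\{z^*\in E^*\mid f(z)+f^*(z^*)\le\la z^*,z\ra+\ve\}.
\]
It is empty if $f(z)\notin\R$. Subgradients of $f^*$ are taken in $E$. The infimal convolution is $(f\square g)(z):=\inf\{f(z_1)+g(z_2)\mid z_1+z_2=z\}$.

Put $Z:=X\times Y$ and $\pi(x,y):=x$. We always assume that $\dom\phi$ and $\gph F$ are nonempty. The \emph{conjugate} of $F$ and its \emph{$\ve$-coderivative} at $z\in\gph F$ are
\begin{gather*}
F^*(z^*):=\sup\{\la z^*,z'\ra\mid z'\in\gph F\},\\
D^*_\ve F(z)(y^*):=\{x^*\in X^*\mid F^*(x^*,-y^*)\le\la(x^*,-y^*),z\ra+\ve\}.
\end{gather*}
The functions $\phi^*$ and $F^*$ depend only on the closures of $\epi\phi$ and $\gph F$.

Besides separation theorems and the relative interior calculus of \cite[Sections~6 and~7]{rock}, we use three standard facts.

{\bf(F1)} (Schauder--Tychonoff; see \cite[\S7]{GD}.) A continuous map of a nonempty convex subset of an LCTV space into a compact subset of itself has a fixed point.

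{\bf(F2)} (Bartle--Graves \cite{BG}.) A continuous linear surjection between Banach spaces has a continuous right inverse vanishing at the origin.

{\bf(F3)} (See \cite[Sections~2.2--2.4]{zal}.) A convex function that is finite at a point and bounded above near it has a subgradient there. If $\bar f$ is convex and $f^*$ is finite somewhere, then $f^{**}=\bar f$.

\section{Tools of Virtual Convexity}\label{tools}

We first relate the two parts of Definition~\ref{virt} to each other and to near convexity.

\begin{proposition}\label{basic}
Let $\emp\ne A\subset E$, and let $C\subset E$ be convex.

{\bf(i)} $A$ has order $0$ if and only if $\overline A$ is convex.

{\bf(ii)} If $A$ has order $k$ and $C\subset\co A\subset\overline C$, then $A$ is virtually convex with kernel $C$ along every subspace $M$ with $\dim M\le k$.

{\bf(iii)} If $C\subset A\subset\overline C$, then $A$ is virtually convex with kernel $C$ along every subspace, and $A$ has every order.
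\end{proposition}
\begin{proof}
(i) Both properties mean that $\co A\subset\overline A$.

(ii) Fix a Euclidean norm on $M$ and a convex neighborhood $U$ of the origin with $M\cap U$ bounded. For $c\in C$, the set $P:=C\cap(c+(M\cap U))$ is bounded and convex. Given $\delta>0$, let $P_\delta\subset P$ be the convex hull of a finite $\delta$-net of $P$. The nearest point map $r\colon P\to P_\delta$ is continuous and moves points by at most $\delta$. If $e$ displaces $P_\delta$ into $A$, then $z\mapsto r(z)-z+e(r(z))$ displaces $P$ into $A$. Its range lies in the sum of $e(P_\delta)$ and the closed $\delta$-ball of $M$. This sum is compact and can be made arbitrarily small.

(iii) For the first claim take $e=0$. For the second, let $P\subset\co A\subset\overline C$ be a polytope and let $V$ be an open convex symmetric neighborhood of the origin. Cover $P$ by finitely many sets $c_i+V$ with $c_i\in C$, and take a subordinate continuous partition of unity $(\alpha_i)$ on $P$. Then $e(z):=\sum_i\alpha_i(z)(c_i-z)$ displaces $P$ into $C$ and has compact range in $V$.
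\end{proof}

\begin{example}\label{bang}
{\bf(i)} Rockafellar \cite{rock70} calls a subset $A$ of a Banach space virtually convex if every relatively compact subset of $\co A$ has displacements into $A$ of arbitrarily small uniform norm. Such sets have every order. By \cite{rock70}, they include the domains and ranges of maximal monotone operators in Hilbert spaces.

{\bf(ii)} Let $K\subset C[0,1]$ be the compact convex set of $1$-Lipschitz functions vanishing at $0$. Let $A\subset K$ consist of the piecewise affine functions with slopes $\pm1$. The maps
\[
(T_jy)(t):=\min_{0\le i\le j}\big\{y(i/j)+|t-i/j|\big\}
\]
are nonexpansive from $K$ into $A$ and satisfy $0\le T_jy-y\le1/j$. Hence $K\vin A$, and $A$ has every order. The midpoint of two distinct members of $A$ has slope $0$ on some interval. Thus $A$ contains no segment and is not nearly convex.
\end{example}

The next two lemmas are needed only for the necessity part of Theorem~\ref{threshold}. Call a subset $B$ of a finite-dimensional space $J$ \emph{$k$-dense in $J$} if $P\vin B$ for every polytope $P\subset J$ with $\dim P\le k$. For $k<0$ every subset, including $\emp$, is $k$-dense.

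\begin{lemma}\label{partition}
If $p,q$ are integers with $p+q<\dim J$, then $J$ is the disjoint union of a $p$-dense set $B_1$ and a $q$-dense set $B_2$.
\end{lemma}
\begin{proof}
If $p<0$ take $B_1=\emp$, and otherwise, if $q<0$, take $B_2=\emp$. So let $p,q\ge0$ and $J=\R^j$. For a dense set $S\subset\R$ and $0\le k<j$, let $A_k(S)$ be the set of points having at least $j-k$ coordinates in $S$. We claim that $A_k(S)$ is $k$-dense.

Take a polytope $P$ with $\dim P\le k$ and a number $\delta>0$. The set $\Sigma$ of points with at least $k+1$ coordinates in $\delta\mathbb Z$ is closed and is a countable union of affine subspaces of dimension $j-k-1$. Hence $\Sigma-P$ is Lebesgue null, and $(P+a)\cap\Sigma=\emp$ for some $a$ with $\|a\|_\infty<\delta$. By compactness there is $\rho\in(0,\delta/2)$ such that each point of $P+a$ has at most $k$ coordinates within distance $\rho$ of $\delta\mathbb Z$.

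For $n\in\mathbb Z$ pick $s_n\in S\cap(n\delta,(n+1)\delta)$. Let $\theta\colon\R\to\R$ be the continuous function that equals $s_n$ on $[n\delta+\rho,(n+1)\delta-\rho]$ and is affine on the intervals in between. Then $|\theta(t)-t|\le2\delta$. Applying $\theta$ to each coordinate of $z+a$ maps $P$ continuously into $A_k(S)$ and moves points by at most $3\delta$. This proves the claim.

Since $(j-p)+(j-q)>j$, the sets $A_p(\mathbb Q)$ and $A_q(\mathbb Q+\sqrt2)$ are disjoint. Take $B_1:=A_p(\mathbb Q)$ and $B_2:=J\setminus B_1$.
\end{proof}

\begin{lemma}\label{lift}
Let $J$ be a subspace of codimension $r$ in a finite-dimensional space $W$. If $B$ is $(k-r)$-dense in $J$, then $(W\setminus J)\cup B$ is $k$-dense in $W$.
\end{lemma}
\begin{proof}
Let $P\subset W$ be a polytope with $\dim P\le k$. We may assume that $P\cap J\ne\emp$. If the image of $P$ in $W/J$ has empty interior, then arbitrarily small translations move $P$ off $J$. Otherwise the affine hull of $P$ is mapped onto $W/J$, so $P\cap J$ is a polytope of dimension at most $k-r$. Take a small displacement of $P\cap J$ into $B$ and extend it to $P$ by composing it with the nearest point map onto $P\cap J$. The extension has values in $J$, so points of $P\setminus J$ stay outside $J$.
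\end{proof}

\section{Qualitative Properties of Optimal Value Functions}\label{qual}

For any data put
\[
\Om:=\epi\phi,\quad\Theta:=(\gph F)\times\R,\quad L_\phi:=\pa(\dom\phi),\quad L_F:=\pa(\gph F).
\]
Define linear maps on $Z\times Z$ and subspaces $L_0\subset Z$, $L_1\subset Z\times X$, with the induced topologies, by
\[
\Lambda_0(u,v):=u-v,\qquad\Lambda_1(u,v):=(u-v,\pi v),\qquad L_i:=\Lambda_i(L_\phi\times L_F).
\]
In particular, $L_0=L_\phi+L_F$.

\emph{In Sections~\ref{qual}--\ref{secsub} we assume that $\phi$ is virtually convex along a subspace $M\subset Z$ with kernel $C\subset Z\times\R$, that $F$ is virtually convex along a subspace $N\subset Z$ with kernel $D\subset Z$, and that a point $\zeta_0=(z_0,\lm_0)$ of $C_0:=C\cap(D\times\R)$ is given.} Let
\[
\Gamma:=\{(u,v)\in M\times N\mid(z_0+u,\lm_0)\in C,\ z_0+v\in D\}.
\]
For $i=0,1$ we consider the following transversality condition.

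{\bf(Q$_i$)} There are a neighborhood $O$ of the origin in $L_i$ and a continuous map $s=(u,v)\colon O\to\Gamma$ such that $s(0)=0$ and $\Lambda_is(w)=w$ for all $w\in O$.

Here are two simple sufficient conditions. A third is given in Theorem~\ref{codim}.

\begin{proposition}\label{check}
Let $C=\ri\overline\Om$, $D=\ri\overline{\gph F}$, $M\subset L_\phi$, and $N\subset L_F$. Then {\rm(Q$_i$)} holds in each of the following cases:

{\bf(i)} $M=N=Z$.

{\bf(ii)} $X,Y$ are Banach spaces, the subspaces $M,N,L_i$ are closed, and $\Lambda_i(M\times N)=L_i$.
\end{proposition}
\begin{proof}
Since $\pa\Om=L_\phi\times\R$, the set $\Gamma$ is a neighborhood of the origin in $M\times N$. So it suffices to find a continuous right inverse of $\Lambda_i\colon M\times N\to L_i$ vanishing at the origin. In (i) use $w\mapsto(w,0)$ for $i=0$ and $(w,x)\mapsto(w+(x,0),(x,0))$ for $i=1$. In (ii) use (F2).
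\end{proof}

\begin{remark}\label{contains}
By Propositions~\ref{basic}(iii) and~\ref{check}(i), int-nearly convex data satisfying \eqref{oldQC} fulfill the standing assumption together with both (Q$_0$) and (Q$_1$).
\end{remark}

Consider the convex set
\[
G:=\{(1-t)\zeta+t\zeta_0\mid\zeta\in C_0,\ 0<t\le1\},
\]
which is dense in $C_0$. Its points need not lie in $\Om$ or in $\Theta$. The next lemma finds feasible points of almost the same cost near them.

\begin{lemma}\label{cross}
Assume {\rm(Q$_i$)}. Let $(z,\lm)\in G$, let $\delta>0$, and let $V$ be a neighborhood of the origin in $Z$. Then there is $z'\in(z+V)\cap\gph F$ with $\phi(z')<\lm+\delta$. If $i=1$, we can also ensure that $\pi z'=\pi z$.
\end{lemma}
\begin{proof}
Write $(z,\lm)=(1-t)\zeta+t\zeta_0$ with $\zeta\in C_0$ and $t\in(0,1]$. The convexity of the kernels gives
\begin{equation}\label{inside}
(z+tu,\lm)\in C\quad\text{and}\quad z+tv\in D\quad\text{for all }(u,v)\in\Gamma.
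\end{equation}
Choose a neighborhood $U$ of the origin such that $U+U\subset V$ and
\[
P_1:=C\cap\big((z+(M\cap U))\times\{\lm\}\big)\vin\Om,\qquad P_2:=D\cap\big(z+(N\cap U)\big)\vin\gph F.
\]
Next choose a convex symmetric neighborhood $O'\subset O$ of the origin in $L_i$ with $ts(O')\subset U\times U$. Finally choose a neighborhood $V'\subset U$ of the origin in $Z$ such that
\[
\Lambda_i(B)\subset tO',\quad\text{where }B:=(V'\cap L_\phi)\times(V'\cap L_F).
\]
Let $(e_1,r)$ displace $P_1$ into $\Om$ with range in a compact subset of $V'\times(-\delta,\delta)$. Let $e_2$ displace $P_2$ into $\gph F$ with range in a compact subset of $V'$. By \eqref{inside}, the map
\[
e(w):=\big(e_1(z+tu(w),\lm),\ e_2(z+tv(w))\big)
\]
is well defined and continuous on $O'$. Since $C\subset\overline\Om$ and $D\subset\overline{\gph F}$, the values of $e_1$ and $e_2$ lie in the closed subspaces $L_\phi$ and $L_F$, respectively. Thus $e(O')$ lies in a compact subset of $B$.

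It follows that $w\mapsto-t^{-1}\Lambda_ie(w)$ maps $O'$ continuously into a compact subset of $O'$. By (F1) it has a fixed point $w$. The pair $(a,b):=ts(w)+e(w)$ belongs to $V\times V$ and satisfies
\[
\phi(z+a)<\lm+\delta,\qquad z+b\in\gph F,\qquad\Lambda_i(a,b)=tw-tw=0.
\]
The last equality says that $a=b$, and for $i=1$ also that $\pi b=0$. Take $z':=z+b$.
\end{proof}

Let $\mu_0$ denote the optimal value function of the closed data, that is, of the cost $\bar\phi$ and the mapping with graph $\overline{\gph F}$. It is convex, and $\mu_0\le\mu$. By Remark~\ref{contains}, the following result extends \cite[Theorem~4.4(ii)]{LMNW}.

\begin{theorem}\label{closure}
Assume {\rm(Q$_0$)}.

{\bf(i)} We have $\overline{\Om\cap\Theta}=\overline\Om\cap\overline\Theta=\overline{C_0}$. Hence $\dom\mu\ne\emp$, and $\bar\mu=\overline{\mu_0}$ is convex.

{\bf(ii)} If {\rm(Q$_1$)} also holds, then $\mu$ is nearly convex. If moreover $\pi(L_\phi\cap L_F)=X$, then $\mu$ is int-nearly convex.
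\end{theorem}
\begin{proof}
(i) Lemma~\ref{cross} gives $\overline{C_0}=\overline G\subset\overline{\Om\cap\Theta}\subset\overline\Om\cap\overline\Theta$. To close this chain, take $(z,\lm)\in\overline\Om\cap\overline\Theta$ and nets $(c_\nu,\gamma_\nu)\to(z,\lm)$ in $C$ and $d_\nu\to z$ in $D$ over a common index set. Fix $t\in(0,1)$. Since $c_\nu-z_0\in L_\phi$ and $d_\nu-z_0\in L_F$, the vectors $w_\nu:=t^{-1}(1-t)(d_\nu-c_\nu)$ lie in $L_0$. They tend to $0$, so eventually $w_\nu\in O$ and
\[
(1-t)c_\nu+t\big(z_0+u(w_\nu)\big)=(1-t)d_\nu+t\big(z_0+v(w_\nu)\big)\in D.
\]
Therefore $(1-t)(c_\nu,\gamma_\nu)+t(z_0+u(w_\nu),\lm_0)\in C_0$. Passing to the limit in $\nu$ and then letting $t\downarrow0$ yields $(z,\lm)\in\overline{C_0}$.

Put $\Pi(z,\lm):=(\pi z,\lm)$. The set $\Pi(\Om\cap\Theta)$ lies between the strict epigraph and the epigraph of $\mu$, so its closure is $\overline{\epi\mu}$. The same applies to the closed data. Consequently,
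\begin{equation}\label{epis}
\overline{\epi\mu}=\overline{\Pi(G)}=\overline{\epi\mu_0}.
\end{equation}

(ii) For $(z,\lm)\in G$, Lemma~\ref{cross} with $i=1$ gives $\mu(\pi z)<\lm+\delta$ for every $\delta>0$. Hence the convex set $G':=\Pi(G)+(\{0\}\times[0,\infty))$ is contained in $\epi\mu$. It is dense there by \eqref{epis}, so $\mu$ is nearly convex.

If $\pi(L_\phi\cap L_F)=X$, then $\{0\}\times X\subset L_1$. For all $x$ near the origin we get $s(0,x)=(u,u)\in\Gamma$ with $\pi u=x$. Then $(z_0+u,\lm_0)\in C_0$, and so $(\pi z_0+x/2,\lm_0)\in\Pi(G)$. Thus $G'$ has interior points.
\end{proof}

\section{Fenchel Conjugate of Optimal Value Functions}\label{secconj}

We now prove the main theorem. Once Theorem~\ref{closure}(i) is available, the usual perturbation argument of convex duality, as in \cite[Section~2.7]{zal}, can be applied to the kernels.

\begin{theorem}\label{main}
Let $\phi$ and $F$ be virtually convex along $M$ and $N$, respectively, and let {\rm(Q$_0$)} hold. Then for every $x^*\in X^*$ we have
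\[
\mu^*(x^*)=\min\big\{\phi^*(x_1^*,y^*)+F^*(x^*-x_1^*,-y^*)\;\big|\;(x_1^*,y^*)\in X^*\times Y^*\big\}.
\]
In other words, \eqref{conj} holds and the infimal convolution is attained.
\end{theorem}
\begin{proof}
Put $z^*:=(x^*,0)$ and
\[
\alpha:=\mu^*(x^*)=\sup\{\la z^*,z\ra-\lm\mid(z,\lm)\in\Om\cap\Theta\}.
\]
For arbitrary data, this expression shows that
\begin{equation}\label{weak}
\mu^*(x^*)\le\phi^*(z^*+w^*)+F^*(-w^*)\quad\text{for all }w^*\in Z^*.
\end{equation}
This settles the case $\alpha=\infty$. As $\dom\mu\ne\emp$, we may suppose that $\alpha\in\R$. Define a convex function on $L_0$ by
\[
h(w):=\inf\{\lm-\la z^*,z\ra\mid(z,\lm)\in C,\ z-w\in D\}.
\]
Theorem~\ref{closure}(i) gives $C_0\subset\overline{\Om\cap\Theta}$, so $h(0)\ge-\alpha$. Condition (Q$_0$) gives $h(w)\le\lm_0-\la z^*,z_0+u(w)\ra$ for $w\in O$, so $h$ is bounded above near the origin. By (F3), $h$ has a subgradient at $0$, which extends to some $w^*\in Z^*$ by the Hahn--Banach theorem.

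For $(z,\lm)\in C$ and $d\in D$ we have $z-d\in L_0$, and hence
\[
\lm-\la z^*,z\ra\ge h(z-d)\ge-\alpha+\la w^*,z-d\ra.
\]
Equivalently, $\la z^*+w^*,z\ra-\lm+\la-w^*,d\ra\le\alpha$. Since $\overline C=\overline\Om$ and $\overline D=\overline{\gph F}$, taking suprema yields $\phi^*(z^*+w^*)+F^*(-w^*)\le\alpha$. Together with \eqref{weak}, this proves the theorem.
\end{proof}

\section{Subdifferentiation of Optimal Value Functions}\label{secsub}

For $(x,y)\in\gph F$ and $\rho\ge0$, define
\[
R_\rho(x,y):=\bigcup_{\substack{\ve_1,\ve_2\ge0\\ \ve_1+\ve_2=\rho}}\ \bigcup_{(x_1^*,y^*)\in\partial_{\ve_1}\phi(x,y)}\big(x_1^*+D^*_{\ve_2}F(x,y)(y^*)\big).
\]
The attainment in Theorem~\ref{main} identifies these sets, by the standard splitting of Fenchel--Young gaps.

\begin{lemma}\label{R}
Assume {\rm(Q$_0$)}, and let $z=(x,y)\in\gph F$ with $\phi(z)\in\R$. Then $x^*\in R_\rho(x,y)$ if and only if $\phi(x,y)+\mu^*(x^*)\le\la x^*,x\ra+\rho$.
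\end{lemma}
\begin{proof}
For a decomposition $(x^*,0)=z_1^*+z_2^*$, consider the nonnegative quantities
\[
g_1:=\phi(z)+\phi^*(z_1^*)-\la z_1^*,z\ra,\qquad g_2:=F^*(z_2^*)-\la z_2^*,z\ra.
\]
By definition, $x^*\in R_\rho(x,y)$ means that some decomposition satisfies $g_1\le\ve_1$ and $g_2\le\ve_2$ with $\ve_1+\ve_2=\rho$, that is, $g_1+g_2\le\rho$. By Theorem~\ref{main}, the minimum of $g_1+g_2$ over all decompositions is attained and equals $\phi(z)+\mu^*(x^*)-\la x^*,x\ra$.
\end{proof}

\begin{theorem}\label{sub}
Assume {\rm(Q$_0$)}.

{\bf(i)} Let $\mu(x_0)\in\R$, let $y_0\in F(x_0)$ be any point with $\phi(x_0,y_0)<\infty$, and put $\gamma:=\phi(x_0,y_0)-\mu(x_0)$. Then
\[
\partial_\ve\mu(x_0)=R_{\ve+\gamma}(x_0,y_0)\quad\text{for all }\ve\ge0.
\]
{\bf(ii)} Let $\mu^*(x^*)\in\R$. Then for all $\ve>0$ we have $\partial_\ve\mu^*(x^*)=\overline{X_\ve}$, where
\[
X_\ve:=\{x\in X\mid x^*\in R_\ve(x,y)\text{ for some }y\in F(x)\}.
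\]
Moreover, $\partial_0\mu^*(x^*)=\bigcap_{\eta>0}\overline{X_\eta}$.
\end{theorem}
\begin{proof}
(i) By Lemma~\ref{R}, both sets consist of the $x^*$ with $\mu(x_0)+\mu^*(x^*)\le\la x^*,x_0\ra+\ve$.

(ii) The function $g:=\mu-\la x^*,\cdot\ra+\mu^*(x^*)$ has infimum $0$. By Theorem~\ref{closure}(i) and (F3), $\bar g$ is convex and $\partial_\ve\mu^*(x^*)=\{\bar g\le\ve\}$ for all $\ve\ge0$. Let $\ve>0$. Lemma~\ref{R} gives $\{g<\ve\}\subset X_\ve\subset\{g\le\ve\}$, so $\overline{X_\ve}\subset\{\bar g\le\ve\}$. Conversely, let $\bar g(x)\le\ve$ and pick $x_1$ with $g(x_1)<\ve$. For $t\in(0,1]$ we have $\bar g((1-t)x+tx_1)<\ve$, so this point lies in the closure of $\{g<\ve\}$. Letting $t\downarrow0$ gives $x\in\overline{X_\ve}$. The last claim follows by intersecting over $\ve>0$.
\end{proof}

\begin{remark}
If $\gamma<\eta$ in (i), then $R_{\ve+\eta}(x_0,y_0)$ lies between $\partial_\ve\mu(x_0)$ and $\partial_{\ve+\eta}\mu(x_0)$. Intersecting over all such $y_0$ and all $\eta>0$ gives the formula of \cite[Theorem~6.2]{LMNW}. Likewise, (ii) gives $\partial_\ve\mu^*(x^*)=\bigcap_{\eta>0}\overline{X_{\ve+\eta}}$, which is \cite[Theorem~6.5]{LMNW}.
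\end{remark}

\section{Sharp Orders of Virtual Convexity in LCTV Spaces}\label{secsharp}

We now drop the standing assumption of Section~\ref{qual} and give conditions stated directly in terms of the data. The sets $\dom\phi$ and $\gph F$ are \emph{properly separated} if some $z^*\in Z^*$ is nonnegative and not identically zero on $\dom\phi-\gph F$. For convex data, the hypothesis below is of the type used in \cite{JL,MV}.

\begin{theorem}\label{codim}
Suppose that $\dom\phi$ and $\gph F$ are not properly separated. Let one of the data $\phi,F$ be ri-nearly convex, and let its subspace $W$ $($that is, $L_\phi$ or $L_F)$ have finite codimension $k$ in $L_\phi+L_F$. Let the other datum have order $k$.

{\bf(i)} Condition {\rm(Q$_0$)} holds for suitable subspaces and kernels. Hence the conclusions of Theorems~{\rm\ref{closure}(i)}, {\rm\ref{main}}, and~{\rm\ref{sub}} are valid.

{\bf(ii)} If $k\ge1$, the other datum can be replaced by one of order $k-1$ with the same closure so that the equality in \eqref{conj} fails at every $x^*$.
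\end{theorem}
\begin{proof}
(i) As the kernel of the ri-nearly convex datum take the relative interior of the closure of its graph or epigraph. As the kernel of the other take the convex hull. Denote these kernels by $S_1$ and $S_2$, respectively, after projecting the one that belongs to $\phi$ to $Z$. Then $S_1$ is open in a closed affine subspace $H$ parallel to $W$.

Let $\kappa\colon Z\to Z/W$ be the quotient map. The span of $\kappa(S_2-S_2)$ is dense in the $k$-dimensional space $\kappa(L_0)$ and hence equals it. So $S_2$ contains a $k$-simplex $\Delta$ on whose affine hull $\kappa$ is injective. Put $W':=\pa\Delta$. As $W$ is closed and $W'$ is finite-dimensional, $L_0=W\oplus W'$ is closed and the sum is topological.

The convex set $S_1-S_2$ lies in a translate of $L_0$, and its subset $S_1-\ri\Delta$ is open in that translate. Up to sign, $S_1-S_2$ has the same closure as $\co(\dom\phi-\gph F)$. The absence of proper separation therefore forces $0\in\ri(S_1-S_2)$. Fix $c\in S_1$ and $d\in\ri\Delta$. There are $c'\in S_1$, $d'\in S_2$, and $\tau\in(0,1)$ with $\tau(c-d)+(1-\tau)(c'-d')=0$. Put
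\[
z_0:=\tau c+(1-\tau)c'=\tau d+(1-\tau)d'\in S_1\cap S_2.
\]
The simplex $\Delta':=\tau\Delta+(1-\tau)d'\subset S_2$ is a neighborhood of $z_0$ in $z_0+W'$.

If $\phi$ is the ri-nearly convex datum, let $(M,N):=(W,W')$ and choose $\lm_0$ with $(z_0,\lm_0)\in C$. Otherwise let $(M,N):=(W',W)$ and choose $\lm_0$ so large that $\Delta'\times\{\lm_0\}\subset C=\co\Om$; it suffices to arrange this at the vertices. In both cases Proposition~\ref{basic} gives virtual convexity along $M$ and $N$. The set $\Gamma$ is a neighborhood of the origin in $M\times N$, and $\Lambda_0\colon M\times N\to L_0$ is a topological isomorphism. This gives (Q$_0$).

(ii) Suppose first that the other datum is $F$, and let $S:=\overline{\gph F}$. Take a polytope $P\subset S$ with $\dim P<k$ and a number $\tau\in(0,1)$. The set $(1-\tau)P+\tau d$ meets $H$ only if $\kappa(d)$ lies in $\tau^{-1}(\kappa(H)-(1-\tau)\kappa(P))$, which has dimension less than $k$. Some $d\in\Delta$ avoids this. For such $d$, the map $z\mapsto\tau(d-z)$ displaces $P$ into $S\setminus H$ with range in the compact set $\tau(\Delta-P)$. Hence $P\vin S\setminus H$. So $S\setminus H$ has closure $S$ and order $k-1$, and we take it as the new graph.

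If the other datum is $\phi$, apply the same argument to $\overline\Om$, $H\times\R$, and $\Delta\times\{\lm\}$ with $\lm$ large. The new cost equals $\bar\phi$ off $H$ and $\infty$ on $H$.

In both cases the new data satisfy $\dom\phi\cap\gph F=\emp$, so the left side of \eqref{conj} becomes $-\infty$. The right side has not changed, and it exceeds $-\infty$ by (i).
\end{proof}

For $k=0$ we obtain the exact range of validity of \cite[Theorem~5.3]{LMNW} in each datum.

\begin{corollary}\label{exact}
{\bf(i)} Given $F$, formula \eqref{conj} holds for every int-nearly convex $\phi$ with $\inte(\dom\phi)\cap\co(\gph F)\ne\emp$ if and only if $\overline{\gph F}$ is convex.

{\bf(ii)} Given $\phi$, formula \eqref{conj} holds for every int-nearly convex $F$ with $\co(\dom\phi)\cap\inte(\gph F)\ne\emp$ if and only if $\bar\phi$ is convex.
\end{corollary}
\begin{proof}
Each intersection condition puts the origin in the interior of $\co(\dom\phi-\gph F)$ and so excludes separation. Sufficiency follows from Proposition~\ref{basic}(i) and Theorem~\ref{codim} with $k=0$.

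If $\overline{\gph F}$ is not convex, pick $z\in\co(\gph F)\setminus\overline{\gph F}$ and a continuous seminorm $\nu$ with $\nu(\cdot-z)\ge1$ on $\gph F$. For $\phi:=\nu(\cdot-z)$ we have $\mu^*(0)\le-1$. However, $\phi^*(z^*)+F^*(-z^*)\ge\la z^*,z\ra-\la z^*,z\ra=0$ for all $z^*$.

If $\bar\phi$ is not convex, pick $(z,\lm)\in\co\Om\setminus\overline\Om$. There are $\delta>0$ and an open convex set $U\ni z$ on which $\phi\ge\lm+\delta$. For $\gph F:=U$ we have $\mu^*(0)\le-\lm-\delta$, whereas $\phi^*(z^*)+F^*(-z^*)\ge-\lm$ for all $z^*$.
\end{proof}

\begin{example}
Let $X=\R$, $Y=C[0,1]$, and $F(x):=\{y\in A\mid y(1)=x\}$, where $A$ is the set of bang-bang trajectories from Example~\ref{bang}(ii). The graph of $F$ is a linear homeomorphic copy of $A$, so it has every order. Let $\phi$ equal a continuous convex function on a closed proper subspace $H\subset Z$ of finite codimension, and $\infty$ elsewhere. For instance, $H$ may express finitely many homogeneous moment conditions. The set $H-\gph F$ is symmetric, so there is no proper separation and Theorem~\ref{codim}(i) applies. Here neither $\epi\phi$ nor $\gph F$ has interior points, and $\gph F$ contains no segment.
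\end{example}

\section{Sharp Thresholds for Fenchel Duality}\label{secdual}

In this section $X$ and $Y$ are finite-dimensional, and both data may fail to be nearly convex. We prescribe their closures: a proper lower semicontinuous convex function $f$ on $Z$ and a closed convex set $S\subset Z$ such that
\[
\ri(\dom f)\cap\ri S\ne\emp\quad\text{and}\quad\mu_0(x):=\inf\{f(x,y)\mid(x,y)\in S\}\ \text{is proper}.
\]
Put
\[
a:=\dim(\dom f),\quad b:=\dim S,\quad d:=\dim(\dom f-S),\quad m:=\dim(\dom\mu_0).
\]
For integers $0\le p\le a$ and $0\le q\le b$, let $\mathcal K(p,q)$ be the class of pairs $(\phi,F)$ such that $\phi$ has order $p$, $F$ has order $q$, $\bar\phi=f$, and $\overline{\gph F}=S$. \emph{Strong duality} at $x$ means that
\begin{equation}\label{strong}
\mu(x)=\max_{x^*\in X^*}\big\{\la x^*,x\ra-(\phi^*\square F^*)(x^*,0)\big\}.
\end{equation}
For $x=0$, the right side is the second dual problem of \cite[Section~7]{LMNW}.

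\begin{theorem}\label{threshold}
{\bf(i)} Formula \eqref{conj} holds for all pairs in $\mathcal K(p,q)$ if and only if $p+q\ge d$. In that case all conclusions of Theorems~{\rm\ref{main}} and~{\rm\ref{sub}} hold for these pairs.

{\bf(ii)} Strong duality holds at every $x\in\ri(\dom\mu_0)$ for all pairs in $\mathcal K(p,q)$ if and only if $p+q\ge d+m$.

{\bf(iii)} If $p+q\ge d+m$, then $\mu$ is nearly convex for all pairs in $\mathcal K(p,q)$. The converse holds when $m\ge1$.
\end{theorem}
\begin{proof}
Fix $z_0\in\ri(\dom f)\cap\ri S$ and $\lm_0>f(z_0)$. All pairs in $\mathcal K(p,q)$ have $L_\phi=\pa(\dom f)$ and $L_F=\pa S$. Put
\[
J_0:=L_\phi\cap L_F,\qquad J_1:=J_0\cap\ker\pi,\qquad j_i:=\dim J_i.
\]
The null space of $\Lambda_i$ in $L_\phi\times L_F$ is $\{(w,w)\mid w\in J_i\}$, so $n_i:=\dim L_i=a+b-j_i$. Clearly $n_0=d$. Since $\pa(\dom f\cap S)=J_0$ and $\dom\mu_0=\pi(\dom f\cap S)$, we have $m=j_0-j_1$, and thus $n_1=d+m$. The integers
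\[
p_i:=p-(a-j_i),\qquad q_i:=q-(b-j_i)
\]
are at most $j_i$, and $p+q\ge n_i$ is equivalent to $p_i+q_i\ge j_i$.

\emph{Sufficiency.} Let $p+q\ge n_i$. Then $p_i,q_i\ge0$, and we can write $J_i=J'\oplus J''$ with $\dim J'\le p_i$ and $\dim J''\le q_i$. Choose complements $L_\phi=M_0\oplus J_i$ and $L_F=N_0\oplus J_i$, and put
\[
M:=M_0\oplus J',\qquad N:=N_0\oplus J''.
\]
Then $\dim M\le p$, $\dim N\le q$, and $\dim(M\times N)=n_i$. Since $M\cap N\cap J_i=\{0\}$, the map $\Lambda_i$ is injective on $M\times N$. Hence $\Lambda_i(M\times N)=L_i$. If $i=1$, taking first components also gives $\Lambda_0(M\times N)=L_0$.

By Proposition~\ref{basic}(ii), any pair in $\mathcal K(p,q)$ is virtually convex along $M$ and $N$ with kernels $\ri(\co\Om)=\ri(\epi f)$ and $\ri(\co(\gph F))=\ri S$. Proposition~\ref{check}(ii) gives (Q$_0$), and also (Q$_1$) if $i=1$. This proves sufficiency in (i) and, by Theorem~\ref{closure}(ii), in (iii).

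For (ii), let $i=1$. The nearly convex set $\epi\mu$ has the same closure as $\epi\mu_0$, so it contains $\ri(\epi\mu_0)$. As $\mu\ge\mu_0$, we get $\mu=\mu_0$ on $\ri(\dom\mu_0)$. At each point of this set the proper convex function $\mu_0$ has a subgradient \cite[Theorem~23.4]{rock}. Since $\mu_0^*=\mu^*=(\phi^*\square F^*)(\cdot,0)$, this subgradient realizes \eqref{strong}.

\emph{Necessity.} Let $p+q<n_i$. By Lemma~\ref{partition}, $J_i$ is the disjoint union of a $p_i$-dense set $B_1$ and a $q_i$-dense set $B_2$. Define
\[
\phi(z):=\begin{cases}f(z)+1&\text{if }z\in z_0+B_2,\\ f(z)&\text{otherwise,}\end{cases}\qquad\gph F:=S\setminus(z_0+B_1).
\]
By Lemma~\ref{lift}, $L_\phi\setminus B_2$ is $p$-dense in $L_\phi$ and $L_F\setminus B_1$ is $q$-dense in $L_F$.

To see that $(\phi,F)\in\mathcal K(p,q)$, take a polytope $P\subset\epi f$ with $\dim P\le p$. An arbitrarily slight contraction toward $(z_0,\lm_0)$ maps $P$ onto a polytope $P'\subset\ri(\epi f)$. The projection of $P'$ to $Z$ is a polytope of dimension at most $p$ in $z_0+L_\phi$. It can be moved off $z_0+B_2$ by an arbitrarily small displacement with values in $L_\phi$. Apply this displacement to the $Z$-components of the points of $P'$. As $P'$ is compact, the resulting points stay in $\epi f$ when the displacement is small, and hence they lie in $\epi\phi$. Thus $P\vin\epi\phi$. Since $\epi\phi\subset\epi f$, we conclude that $\bar\phi=f$ and that $\phi$ has order $p$. The same argument, without the projection, shows that $\overline{\gph F}=S$ and that $F$ has order $q$.

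Inequality \eqref{weak} for the closed data gives
\begin{equation}\label{lower}
(\phi^*\square F^*)(\cdot,0)\ge\mu_0^*.
\end{equation}
By construction, $\phi=f+1$ on $\gph F\cap(z_0+J_i)$.

If $i=0$, then $\dom f\cap S\subset z_0+J_0$. Hence $\mu\ge\mu_0+1$ and $\mu^*\le\mu_0^*-1$. The function $\mu_0^*$ is finite somewhere by \cite[Theorem~12.2]{rock}, and at such a point \eqref{lower} shows that \eqref{conj} fails.

If $i=1$, put $x_0:=\pi z_0\in\ri(\dom\mu_0)$. All points of $\dom f\cap S$ over $x_0$ lie in $z_0+J_1$, so $\mu(x_0)\ge\mu_0(x_0)+1$. By \eqref{lower}, the dual value at $x_0$ is at most $\mu_0(x_0)$, and \eqref{strong} fails. Moreover, $\mu=\mu_0$ away from $x_0$, because $z_0+J_1\subset\{x_0\}\times Y$. When $m\ge1$, this implies $\overline{\epi\mu}=\overline{\epi\mu_0}$. The point $(x_0,\mu_0(x_0)+1/2)$ lies in the relative interior of this set but not in $\epi\mu$. So $\mu$ is not nearly convex.
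\end{proof}

\begin{remark}
Nearly convex data belong to $\mathcal K(a,b)$ by Proposition~\ref{basic}(iii). Since $a+b=d+m+j_1$, they always meet both thresholds, and so no dimension count appears in \cite{HNY,TJQA}. If $\dom f$ and $S$ have interior points, then $d=\dim X+\dim Y$ and $m=\dim X$, which gives statement (b) of Section~\ref{intro}. For example, when $X=Y=\R$, formula \eqref{conj} holds with $p=q=1$. As the sets in the proof of Lemma~\ref{partition} show, both $\dom\phi$ and $\gph F$ may then be dense Lebesgue null subsets of the plane.
\end{remark}

\section{Concluding Remarks}\label{concl}

The conjugate and $\ve$-subdifferential formulas for optimal value functions do not require either datum to contain a dense convex set. It is enough that the data are virtually convex along transversal subspaces. Near convexity of $\mu$ and strong duality need more, because feasible points must then be found without moving the parameter.

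The necessity statements in Theorems~\ref{codim} and~\ref{threshold} concern classes of data with prescribed closures and orders. An individual pair below the thresholds may still satisfy \eqref{conj}. When both $M$ and $N$ are infinite-dimensional, we have proved only that (Q$_0$) is sufficient, and we do not know how far the compactness of the displacements can be relaxed.

\end{document}
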